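# When Can Random Blocks Keep Up with Greedy Blocks? Forests, Diagonal Dominance, and a Grothendieck-Type Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy block coordinate descent (BCD) can choose each block from an exponentially large family, such as all forest-structured blocks of a sparse problem. We ask how much of the resulting speed requires looking at the gradient, and how much could be had by sampling from a well-chosen fixed distribution. For quadratic objectives in $n$ variables, we (i) show that this is measured by the ratio between the worst-case greedy rate and the best worst-case random rate; (ii) prove that for diagonally dominant problems, including label propagation, the ratio is at most an absolute constant for every family of blocks; (iii) show how to turn any deterministic selection rule for these problems into a short list of blocks whose uniform sampling is as fast up to a constant; and (iv) construct least squares problems with three non-zeroes per row on which greedy forests beat every non-adaptive choice of forests by a factor of order $n$. Problems with two non-zeroes per row are covered by (ii), so this threshold is sharp. The previously available upper bound for forest-structured blocks was $O(n)$.

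**Keywords:** block coordinate descent, greedy algorithms, importance sampling, graph Laplacians, semidefinite relaxation

## 1 Introduction

Block coordinate descent (BCD) minimizes a function by repeatedly updating a subset of its variables. Nutini, Laradji and Schmidt (2022) showed that it can pay to make the set of candidate blocks very large. They considered *variable* blocks, where any $\tau$ coordinates may be updated, and *forest-structured* blocks, where any set inducing a forest in the dependency graph may be updated. Exact minimization over a forest takes linear time. They also introduced the Gauss-Southwell-Quadratic (GSQ) rule for choosing among blocks. In their label propagation experiments, greedily grown forests converged faster than randomly grown ones.

There are two possible explanations for an advantage of this kind:

1. **Good blocks.** Some blocks suit the Hessian much better than others, and the greedy rule finds them. A suitable fixed distribution could then do as well, for all right-hand sides at once.
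2. **Adaptivity.** The right block depends so strongly on the current gradient that no fixed distribution can compete.

We separate these explanations by comparing greedy selection with the *best* fixed distribution on the same blocks.

- In Section 2 we define the *gap* $\Gamma$ between the two worst-case rates. Up to a constant, it is the factor by which adaptivity reduces the number of iterations needed to halve the error.
- In Section 3 we show that $\Gamma$ is at most an absolute constant for diagonally dominant problems, whatever the graph, the weights and the blocks. We also show how to extract a good distribution from runs of any deterministic rule. Both results rest on a lifting lemma for graph energies, proved in Section 4.
- In Section 5 we show that this fails as badly as possible just outside the diagonally dominant class.

Related work is discussed in the sections where it is relevant. The table summarizes the largest possible gap with exact updates.

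| Hessian | Blocks | Earlier upper bound | This work |
|---|---|---|---|
| Diagonally dominant | Any family $\mathcal B$ | $O(\min\{n,\log 2\lvert\mathcal B\rvert\})$ | $O(1)$ |
| Least squares, 2 non-zeroes per row | All forests | $O(n)$ | $O(1)$ |
| Least squares, 3 non-zeroes per row | All forests | $O(n)$ | $\Theta(n)$ |
| Arbitrary | All blocks of size at most $\tau\le n/2$ | $O(\tau\log(en/\tau))$ | $\Omega(\tau)$ |

## 2 Greedy and Random Block Selection

We consider minimizing
$$f(x)=\tfrac12x^TAx-c^Tx,$$
where $A\in\mathbb R^{n\times n}$ is positive-definite and $n\ge2$. For a vector or matrix $X$ we write $\|X\|_M^2=\operatorname{tr}(X^TMX)$ and $\langle G,X\rangle=\operatorname{tr}(G^TX)$. The symbol $\lesssim$ hides an absolute constant.

### 2.1 Blocks, Updates and Rates

Let $\mathcal B$ be a family of blocks covering $\{1,\dots,n\}$, and let $U_b$ consist of the columns of the identity indexed by $b$. Each block has a matrix $H_b\succeq A_{bb}$, and we use the matrix update
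$$x^{k+1}=x^k+U_{b_k}d^k,\qquad d^k=-H_{b_k}^{-1}\nabla_{b_k}f(x^k).$$
The choice $H_b=A_{bb}$ is the **exact update**. With $Q_b=U_bH_b^{-1}U_b^T$ and $g=\nabla f(x^k)$, we have
$$f(x^k)-f(x^{k+1})\ge\tfrac12\|d^k\|^2_{H_{b_k}}=\tfrac12g^TQ_{b_k}g,\qquad f(x^k)-f^*=\tfrac12g^TA^{-1}g. \tag{1}$$

The GSQ rule maximizes $g^TQ_bg$ over $\mathcal B$. By (1), it contracts $f-f^*$ by a factor $1-\mu_G$ per iteration, while sampling from the best distribution $p$ contracts it by $1-\mu_R$ in expectation, where
$$\mu_G=\min_{g\ne0}\max_{b\in\mathcal B}\frac{g^TQ_bg}{g^TA^{-1}g},\qquad \mu_R=\max_p\min_{g\neq0}\frac{\sum_bp_b\,g^TQ_bg}{g^TA^{-1}g}.$$
Here $\mu_G$ is the Polyak-Łojasiewicz constant in the analysis of Nutini et al. (2022), and $\mu_R$ is the value of the optimal-sampling problem studied by Gower and Richtárik (2015). We call $\Gamma=\mu_G/\mu_R$ the **gap**.

### 2.2 The Gap Measures the Value of Adaptivity

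Rates are only upper bounds on the error, so we first check that these two describe actual iteration counts. Let $N_G$ be the least $N$ such that, from every $x^0$, some sequence of $N$ blocks halves $f-f^*$. Let $N_R$ be the least $N$ such that some random sequence of $N$ blocks, whose law does not depend on $x^0$, halves $f-f^*$ in expectation from every $x^0$. Thus $N_G$ allows arbitrary look-ahead, while $N_R$ allows cyclic orders and random permutations.

**Proposition 1.** *We have $1/(8\mu_G)\le N_G\le2/\mu_G$ and $1/(8\mu_R)\le N_R\le2/\mu_R$. Hence $\Gamma/16\le N_R/N_G\le16\Gamma$.*

**Proof.** The upper bounds follow by running $\lceil1/\mu\rceil$ iterations. For the lower bounds, let $g=\nabla f(x^0)$ and $D=f(x^0)-f(x^N)$. Convexity, Cauchy-Schwarz and (1) give
$$D\le-\sum_{k<N}\langle g_{b_k},d^k\rangle\le\Big(\sum_{k<N}g^TQ_{b_k}g\Big)^{1/2}(2D)^{1/2},$$
so $D\le2\sum_kg^TQ_{b_k}g$. If $g$ attains $\mu_G$, then $D\le4N\mu_G(f(x^0)-f^*)$ for every sequence. For a random sequence, let $p$ be the average of the laws of the $b_k$ and choose the worst $g$ for this $p$. Then $\mathbb ED\le4N\mu_R(f(x^0)-f^*)$. ∎

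For exact updates, the bound on $D$ is the quantum union bound of Gao (2015).

### 2.3 Known Bounds on the Gap

Greedy and random rates have been compared for subspace correction (Griebel and Oswald, 2012), for single coordinates (Nutini et al., 2015), and for sketch-and-project methods (Gower et al., 2021). The last of these shows that greedy selection dominates every fixed distribution, so $\Gamma\ge1$.

Upper bounds follow from the theory of semidefinite relaxation. The minimax theorem, applied to $p$ and $GG^T$, gives
$$\mu_R=\min\Big\{\max_{b\in\mathcal B}\operatorname{tr}(G^TQ_bG)\ :\ G\in\mathbb R^{n\times n},\ \operatorname{tr}(G^TA^{-1}G)=1\Big\}. \tag{2}$$
So $\Gamma$ is the relaxation gap for maximizing $g^TA^{-1}g$ subject to $g^TQ_bg\le1$ for all $b$. Taking the largest column of an optimal $G$ shows that $\Gamma\le n$. For single coordinates, the theorem of Nesterov (1998), a form of the little Grothendieck inequality, gives $\Gamma\le\pi/2$. Its rounding treats coordinates separately, which does not preserve overlapping non-diagonal constraints. For general constraints, Nemirovski, Roos and Terlaky (1999) give $\Gamma\lesssim\log(2|\mathcal B|)$. This is the best earlier bound we know for overlapping blocks with exact updates, and for the forests of a sparse graph it is of order $n$.

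### 2.4 Problems of Interest

We call a positive-definite matrix $M$ **diagonally dominant** if, after replacing $M$ by $DMD$ for some positive diagonal $D$, it satisfies $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. This includes positive-definite Hessians of label propagation problems and of attractive Gaussian Markov random fields. By Boman et al. (2005), a positive-definite $M$ has this property if and only if $M=R^TR$ for some $R$ with at most two non-zeroes per row.

## 3 Random Selection for Diagonally Dominant Problems

By duality, a fast greedy rate says that every *vector* splits cheaply into pieces supported on blocks. By (2), a fast random rate requires the same for every *matrix*, where a piece is a matrix whose non-zero rows lie in one block. In this section we convert splittings of the random vector $\Phi\xi$ into a splitting of the matrix $\Phi$.

### 3.1 A Lifting Lemma

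Let $V$ be a finite set with symmetric weights $w_{uv}\ge0$. The **energy** of a map $F$ from $V$ to a Hilbert space is
$$\mathcal E(F)=\sum_{\{u,v\}}w_{uv}\|F(u)-F(v)\|^2.$$
For random variables we write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1$ and $L^2$ norms, and energies always use $L^2$. The Euclidean norm is $|\cdot|$.

**Lemma 2 (Lifting).** *Let $Z(v)$, $v\in V$, be real random variables on a finite probability space, and let $\Phi:V\to\mathbb R^n$. Suppose that $Z(o)=0$ and $\Phi(o)=0$ for some $o\in V$, and that*
$$|\Phi(u)-\Phi(v)|\le\|Z(u)-Z(v)\|_1\qquad\text{for all }u,v\in V.$$
*Then there are random vectors $Y(v)\in\mathbb R^n$ such that $\mathbb EY(v)=\Phi(v)$, such that $Y(v)=0$ on the event $\{Z(v)=0\}$, and such that $\mathcal E(Y)\lesssim\mathcal E(Z)$.*

We prove this in Section 4.

### 3.2 A Grothendieck-Type Inequality

For a positive-definite $M$ and $G\in\mathbb R^{n\times n}$, define
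$$\gamma_b(G)=\big(\operatorname{tr}G^TU_bM_{bb}^{-1}U_b^TG\big)^{1/2}.$$
By Cauchy-Schwarz, $\langle G,Y\rangle\le\gamma_b(G)\|Y\|_M$ whenever the rows of $Y$ vanish outside $b$.

Let $\xi$ be uniform on a finite multiset $\Xi\subseteq\{\pm1\}^n$ that makes its coordinates 4-wise independent. We can take $|\Xi|=O(n^2)$ (Alon, Babai and Itai, 1986). Since $\mathbb E\langle a,\xi\rangle^2=|a|^2$ and $\mathbb E\langle a,\xi\rangle^4\le3|a|^4$, Hölder's inequality gives
$$\mathbb E|\langle a,\xi\rangle|\ge|a|/\sqrt3. \tag{3}$$

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $M$ be diagonally dominant and let $G,\Phi\in\mathbb R^{n\times n}$. Suppose that for each $\xi\in\Xi$ we have a finite decomposition $\Phi\xi=\sum_jx^{\xi,j}$, with $x^{\xi,j}$ supported in a set $b(\xi,j)$. Then*
$$\langle G,\Phi\rangle\le C_0\,\mathbb E_\xi\sum_j\gamma_{b(\xi,j)}(G)\,\|x^{\xi,j}\|_M.$$

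**Proof.** The statement is unchanged if we replace $(M,G,\Phi,x)$ by $(DMD,DG,D^{-1}\Phi,D^{-1}x)$. So we may assume $s_i:=M_{ii}-\sum_{j\ne i}|M_{ij}|\ge0$.

We first write $\|\cdot\|_M^2$ as an energy, using the standard double cover. Let $V=\{0,\pm1,\dots,\pm n\}$. Identify a vector or matrix $X$ having rows $X_i$ with the odd function $X(\pm i)=\pm X_i$, $X(0)=0$. For $i<j$ with $M_{ij}\neq0$, let $\sigma=-\operatorname{sign}M_{ij}$ and give weight $|M_{ij}|/2$ to $\{i,\sigma j\}$ and $\{-i,-\sigma j\}$. Give weight $s_i/2$ to $\{0,i\}$ and $\{0,-i\}$. Then $\mathcal E(X)=\|X\|_M^2$.

Let $\Omega$ be the set of pairs $\omega=(\xi,j)$ with $x^\omega\ne0$. If it is empty then $\Phi=0$ and we are done. Otherwise fix $\eta>0$ and set
$$\gamma_\omega=\gamma_{b(\omega)}(G)+\eta,\qquad \ell_\omega=\frac{\|x^\omega\|_M}{|\Xi|},\qquad S=\sum_\omega\ell_\omega\gamma_\omega,\qquad\theta=\sum_\omega\frac{\ell_\omega}{\gamma_\omega}.$$
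Give $\omega$ probability $\mathbb P(\omega)=\ell_\omega/(\theta\gamma_\omega)$ and let $Z_\omega=x^\omega/(|\Xi|\,\mathbb P(\omega))$. Then $\|Z_\omega\|_M=\theta\gamma_\omega$, so
$$\mathbb E\gamma_\omega^2=S/\theta,\qquad\mathcal E(Z)=\theta S.$$
For all $u,v\in V$, the triangle inequality and (3) give
$$\|Z(u)-Z(v)\|_1=\mathbb E_\xi\sum_j|x^{\xi,j}(u)-x^{\xi,j}(v)|\ge\mathbb E_\xi|\langle\Phi(u)-\Phi(v),\xi\rangle|\ge\frac{|\Phi(u)-\Phi(v)|}{\sqrt3}.$$

Apply Lemma 2 to $\sqrt3Z$ and $\Phi$, and replace the resulting $Y(v)$ by $(Y(v)-Y(-v))/2$. This preserves all three conclusions, because $Z$ and $\Phi$ are odd and $v\mapsto-v$ preserves the weights. Now $Y_\omega$ is a matrix whose rows vanish outside $b(\omega)$, with $\mathbb EY_\omega=\Phi$ and $\mathbb E\|Y_\omega\|_M^2\lesssim\theta S$. Therefore
$$\langle G,\Phi\rangle=\mathbb E\langle G,Y_\omega\rangle\le(\mathbb E\gamma_\omega^2)^{1/2}(\mathbb E\|Y_\omega\|_M^2)^{1/2}\lesssim S.$$
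Letting $\eta\to0$ gives the result. ∎

### 3.3 The Gap is Bounded

**Theorem 4.** *Let $A$ be positive-definite and let $\mathcal B$ be any covering family. Suppose that $H_b=L_bM_{bb}\succeq A_{bb}$, where $M$ is diagonally dominant and the $L_b>0$ are scalars. Then*
$$\mu_R\le\mu_G\le C_0^2\,\mu_R.$$
*In particular, if $A$ is diagonally dominant and updates are exact, then $N_R\le16C_0^2N_G$.*

**Proof.** The norm $\|g\|_{\mathcal B}=\max_b\|g_b\|_{H_b^{-1}}$ satisfies $\|g\|_{\mathcal B}\ge\sqrt{\mu_G}\,\|g\|_{A^{-1}}$. Its dual norm at $x$ is the minimum of $\sum_b\sqrt{L_b}\|x^b\|_M$ over decompositions $x=\sum_bx^b$ with $x^b$ supported in $b$. So every $x$ has such a decomposition with
$$\sum_b\sqrt{L_b}\,\|x^b\|_M\le\|x\|_A/\sqrt{\mu_G}.$$
Let $G$ attain (2) and put $\Phi=A^{-1}G$. Then $\langle G,\Phi\rangle=\mathbb E\|\Phi\xi\|_A^2=1$, and $\gamma_b(G)\le\sqrt{L_b\mu_R}$ for all $b\in\mathcal B$. Decomposing each $\Phi\xi$ as above, Theorem 3 gives
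$$1\le C_0\sqrt{\mu_R/\mu_G}\ \mathbb E\|\Phi\xi\|_A\le C_0\sqrt{\mu_R/\mu_G}.$$
The last claim follows from Proposition 1. ∎

Only $M$ needs to be diagonally dominant. Taking $M$ diagonal covers the Gauss-Southwell-Lipschitz and tractable Gauss-Southwell-Diagonal rules of Nutini et al. (2022) on every positive-definite quadratic. Taking $M=A$ covers exact updates on forests, on blocks of bounded treewidth, and on blocks of size $\tau$.

### 3.4 Turning a Selection Rule into a List of Blocks

Theorem 4 does not identify a good distribution, and the program defining $\mu_R$ has one variable for each block. In practice the GSQ rule is also replaced by heuristics. Both issues can be handled by noting that a *run* of any rule produces a decomposition of the kind needed in Theorem 3.

**Theorem 5.** *Let $A$ be diagonally dominant and use exact updates. Suppose that, for $c=0$, a deterministic rule halves $f-f^*$ within $N$ iterations from every starting point. Then we can construct a list of $T=O(N\log n)$ blocks, each selected at some point by the rule, such that uniform sampling from the list satisfies*
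$$\mathbb Ef(x^k)-f^*\le\Big(1-\frac1{256C_0^2N}\Big)^k\big(f(x^0)-f^*\big)$$
*for every $c$ and $x^0$. The construction uses $O(n^2N^2\log n)$ iterations of the rule, together with a number of dense matrix operations (including exponentials and square roots) that is polynomial in $n$ and $N$.*

**Proof.** Let $\delta=1/(64C_0^2N)$. We first show how, given $\Phi$ with $\|\Phi\|_A=1$, to find a block with $\gamma_b(A\Phi)^2\ge\delta$, where $M=A$.

Fix an absolute constant $J$ with $C_02^{-J/2}\le1/2$. For each $\xi\in\Xi$, start from $\Phi\xi$ with $c=0$ and run $J$ phases of $N$ iterations, restarting the rule at each phase. By (1), the squared $A$-norms of the steps in phase $j=0,\dots,J-1$ sum to at most $2^{-j}\|\Phi\xi\|_A^2$. Hence the $A$-norms of all the steps sum to at most $4\sqrt N\|\Phi\xi\|_A$. The final iterate has norm at most $2^{-J/2}\|\Phi\xi\|_A$.

Write $\Phi\xi$ as the final iterate minus the steps. Assign the final iterate to the set $\{1,\dots,n\}$, for which $\gamma(A\Phi)=1$. If $\gamma_{\max}$ is the largest value of $\gamma_b(A\Phi)$ among the selected blocks, then Theorem 3 gives
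$$1\le C_0\big(4\sqrt N\gamma_{\max}+2^{-J/2}\big),$$
so $\gamma_{\max}^2\ge\delta$.

We now use matrix multiplicative weights (see Arora and Kale, 2007). The matrices $P_b=A^{1/2}Q_bA^{1/2}$ are orthogonal projectors. Given $b_1,\dots,b_t$, put
$$S_t=\sum_{s\le t}P_{b_s},\qquad X_t=e^{-S_t}/\operatorname{tr}e^{-S_t}.$$
The procedure above, applied to $\Phi=A^{-1/2}X_t^{1/2}$, returns $b_{t+1}$ with $\operatorname{tr}(X_tP_{b_{t+1}})\ge\delta$. The Golden-Thompson inequality and $e^{-P_b}\preceq I-P_b/2$ give $\operatorname{tr}e^{-S_{t+1}}\le(1-\delta/2)\operatorname{tr}e^{-S_t}$. Hence $\lambda_{\min}(S_T)\ge\delta T/2-\log n$. For $T=\lceil4\delta^{-1}\log n\rceil$ we get $\lambda_{\min}(S_T/T)\ge\delta/4$, and the rate follows from (1). ∎

Xie and Yang (2026) learn block sampling distributions by gradient-based training on example problems. Theorem 5 shows that, for diagonally dominant problems, a distribution obtained from synthetic runs can provably compete with the rule that generated them.

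## 4 Proof of the Lifting Lemma

The natural attempt for $Z\geq 0$ is $Y(v)=\Phi(v)Z(v)/\mathbb EZ(v)$. This can have large energy when $Z(v)$ takes values on many scales, since a change in $\Phi$ may then be charged to a rare event. We instead cut $Z(v)$ into layers of a single scale and divide $\Phi(v)$ among the layers.

We may assume $Z\ge0$. Indeed, let $\sigma$ be an independent uniform sign and put $Z'(v)=2\max\{\sigma Z(v),0\}$. This preserves $L^1$ distances and at most doubles the energy. Averaging a lift of $Z'$ over $\sigma$ gives a lift of $Z$.

When a pair $u,v$ is fixed, we write $\Delta F=F(u)-F(v)$.

### 4.1 Cutting into Layers

For $0<r<1$, let $q_r(v)=\min\{t\ge0:\mathbb P(Z(v)>t)\le r\}$. Decreasing rearrangement is a contraction in $L^2$, so $\int_0^1\mathcal E(q_r)\,dr\le\mathcal E(Z)$. For each $k\ge1$, choose $r_k\in(2^{-k-1},2^{-k}]$ at which $\mathcal E(q_r)$ is at most its average over that interval. Set $t_k=q_{r_k}$ and $t_0=0$. Then $t_k(v)$ is non-decreasing in $k$, and
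$$\mathbb P(Z(v)>t_k(v))\le2^{-k},\qquad\mathbb P(Z(v)\ge t_k(v))\ge2^{-k-1},\qquad\sum_k2^{-k}\mathcal E(t_k)\le2\mathcal E(Z). \tag{4}$$

Choose $K\geq 1$ with $2^{-K}$ smaller than every atom of the probability space, so that $Z(v)\le t_K(v)$. For $0\le k<K$, define the **layers** and their **masses** by
$$a_k(v)=\min\{Z(v),t_{k+1}(v)\}-\min\{Z(v),t_k(v)\},\qquad m_k(v)=\mathbb Ea_k(v).$$
The layers are non-negative and sum to $Z(v)$. By (4) we have $m_k\ge2^{-k-2}(t_{k+1}-t_k)$, and hence
$$a_k(v)\le2^{k+2}m_k(v)\,\mathbf 1\{Z(v)>t_k(v)\}. \tag{5}$$

Fix $u,v$ and let $E_k=\{Z(u)>t_k(u)\}\cup\{Z(v)>t_k(v)\}$. Then $\mathbb P(E_k)\le2^{1-k}$ and $\Delta a_k$ vanishes outside $E_k$, so
$$|\Delta m_k|\le\|\Delta a_k\|_1\le2^{(1-k)/2}\|\Delta a_k\|_2. \tag{6}$$
For any numbers $s_k\ge0$ we also have
$$\Big\|\sum_ks_k\mathbf 1_{E_k}\Big\|_2^2\le2\sum_{j,k}2^{-|j-k|/2}(2^{-j/2}s_j)(2^{-k/2}s_k)\le12\sum_k2^{-k}s_k^2. \tag{7}$$

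For fixed thresholds, the layers are non-decreasing functions of $Z$ whose sum is 1-Lipschitz. Changing first $Z$ and then the thresholds therefore gives
$$\sum_k|\Delta a_k|\le|\Delta Z|+\sum_k\big(|\Delta t_k|+|\Delta t_{k+1}|\big)\mathbf 1_{E_k}.$$
By (7) and (4), it follows that
$$\sum_k\mathcal E(a_k)\ \le\ \Lambda:=\sum_{\{u,v\}}w_{uv}\Big\|\sum_k|\Delta a_k|\Big\|_2^2\ \lesssim\ \mathcal E(Z). \tag{8}$$

### 4.2 Excursions of a Random Walk

We will divide $\Phi$ among the layers by harmonic extension. The use of reversible Markov chains to extend Hilbert-valued maps is due to Ball (1992). Part (b) below is a version for excursions of the forward-backward martingale argument of Lyons and Zheng (1988) and Naor et al. (2006).

Consider a finite graph with weights $\hat w$, weighted degrees $\deg$, and energy $\hat{\mathcal E}$. Let $\partial$ be a set of boundary vertices that can be reached from every vertex. An **excursion** is a walk $\pi=(\pi_0,\dots,\pi_\ell)$, $\ell\ge1$, whose endpoints lie in $\partial$ and whose other vertices do not. Define
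$$\nu(\pi)=\frac{\prod_{i=1}^\ell\hat w(\pi_{i-1},\pi_i)}{\prod_{i=1}^{\ell-1}\deg(\pi_i)},\qquad\operatorname{osc}_\pi F=\max_{i,j}\|F(\pi_i)-F(\pi_j)\|.$$

**Lemma 6.** *(a) If $\Psi$ is harmonic outside $\partial$, then $\hat{\mathcal E}(\Psi)=\frac12\sum_\pi\nu(\pi)|\Psi(\pi_0)-\Psi(\pi_\ell)|^2$.*

*(b) Every Hilbert-valued $F$ satisfies $\sum_\pi\nu(\pi)(\operatorname{osc}_\pi F)^2\le50\,\hat{\mathcal E}(F)$.*

**Proof.** The measure $\nu$ is invariant under reversal. It gives mass $\hat w(\alpha,\beta)$ to each first step $(\alpha,\beta)$ with $\alpha\in\partial$, and then continues as a random walk stopped on $\partial$.

For (a), summation by parts and harmonicity give
$$\hat{\mathcal E}(\Psi)=\sum_{\alpha\in\partial}\sum_\beta\hat w(\alpha,\beta)\langle\Psi(\alpha),\Psi(\alpha)-\Psi(\beta)\rangle=\sum_\pi\nu(\pi)\langle\Psi(\pi_0),\Psi(\pi_0)-\Psi(\pi_\ell)\rangle.$$
Averaging with the reversed expression gives the claim.

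For (b), write $F_i=F(\pi_i)$. The $\nu$-weighted number of traversals of any directed edge $(\alpha,\beta)$ is $\hat w(\alpha,\beta)$. To see this, split an excursion at a marked traversal. The two remaining pieces are stopped random walks from $\alpha$ and from $\beta$, each of total probability one. Hence
$$\sum_\pi\nu(\pi)\sum_i\|F_i-F_{i-1}\|^2=2\hat{\mathcal E}(F). \tag{9}$$

For $0<s<\ell$, let $\bar F_s$ be the weighted average of $F$ over the neighbours of $\pi_s$. Put $e_s=F_{s+1}-\bar F_s$ and $e'_s=F_{s-1}-\bar F_s$. Given the first step, the $e_s$ are martingale differences, with conditional second moments at most those of $F_{s+1}-F_s$. By Doob's inequality and (9), the quantity $e^*=\max_j\|\sum_{s\le j}e_s\|$ has squared $L^2(\nu)$ norm at most $8\hat{\mathcal E}(F)$. By reversal, so does $e'^*=\max_j\|\sum_{s\ge j}e'_s\|$. For $i<j$ we have the telescoping identity
$$2(F_j-F_i)=\sum_{i<s<j}(e_s-e_s')+(F_j-F_{j-1})+(F_{i+1}-F_i).$$
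Thus $\operatorname{osc}_\pi F\le e^*+e'^*+\max_i\|F_i-F_{i-1}\|$, and the result follows from $(2\sqrt8+\sqrt2)^2=50$. ∎

### 4.3 Dividing $\Phi$ among the Layers

**Lemma 7.** *There are maps $\Psi_0,\dots,\Psi_K:V\to\mathbb R^n$, with $\Psi_0=\Phi$ and $\Psi_K=0$, such that*
$$\sum_k2^k\mathcal E(\Psi_k)\lesssim\Lambda,\qquad|\Psi_k(v)-\Psi_{k+1}(v)|\lesssim m_k(v)\quad\text{for all }v\text{ and }k<K.$$

**Proof.** Fix arbitrary multipliers $\lambda_{v,k}>0$, and build a graph on $V\times\{0,\dots,K\}$ as follows. Join $(u,k)$ to $(v,k)$ with weight $2^kw_{uv}$, and join $(v,k)$ to $(v,k+1)$ with weight $\lambda_{v,k}$. Let $\partial$ consist of levels $0$ and $K$. Let $\Psi(v,k)=\Psi_k(v)$ be the harmonic extension of the prescribed boundary values. We claim that, for an absolute constant $C$,
$$\hat{\mathcal E}(\Psi)\le C\Big(\Lambda+\sum_{v,k}\lambda_{v,k}m_k(v)^2\Big). \tag{10}$$

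We will twice use the following estimates. The first is Cauchy-Schwarz, and the second follows from (8) by summing a geometric series:
$$\Big(\sum_{j\ge h}2^{-j/2}s_j\Big)^2\le4\sum_{j\ge h}2^{-(j+h)/2}s_j^2,\qquad\sum_h2^h\sum_{j\ge h}2^{-(j+h)/2}\mathcal E(a_j)\le4\Lambda. \tag{11}$$

Define $T(v,k)=\sum_{j\ge k}a_j(v)$ and $\bar T(v,k)=\mathbb ET(v,k)$. By (6) and (11),
$$\hat{\mathcal E}(\bar T)\lesssim\Lambda+\sum_{v,k}\lambda_{v,k}m_k(v)^2. \tag{12}$$
Since $T(v,0)=Z(v)$ and $T(v,K)=0=Z(o)$, the hypothesis of Lemma 2 gives
$$|\Psi(\alpha)-\Psi(\beta)|\le\|T(\alpha)-T(\beta)\|_1\qquad\text{for }\alpha,\beta\in\partial.$$

We bound the right side by passing through the highest point of an excursion, much as Naor et al. (2006) do for trees. Let $\pi$ have highest level $h$, attained at $(v,h)$, and let $(u,k)$ be either endpoint. Since $T(u,k)\ge T(u,h)$ pointwise,
$$\|T(u,k)-T(u,h)\|_1=\bar T(u,k)-\bar T(u,h)\le\operatorname{osc}_\pi\bar T+\|T(u,h)-T(v,h)\|_1.$$
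Regard $a_j$ as an $L^2$-valued function on the layered graph that ignores the level. Then (6) gives
$$\|T(u,h)-T(v,h)\|_1\le\sum_{j\ge h}2^{(1-j)/2}\operatorname{osc}_\pi a_j.$$
Combining these bounds for the two endpoints and using (11), we obtain
$$|\Psi(\pi_0)-\Psi(\pi_\ell)|^2\lesssim(\operatorname{osc}_\pi\bar T)^2+\sum_{h\le j<K}2^{-(j+h)/2}(\operatorname{osc}_\pi a_j)^2. \tag{13}$$

The sum in (13) is empty when $h=K$. When $h<K$, the walk $\pi$ is also an excursion of the subgraph on levels $0,\dots,h$, with level $0$ as its boundary. Its weight there is at least $\nu(\pi)$, because degrees can only decrease. The energy of $a_j$ on this subgraph is at most $2^{h+1}\mathcal E(a_j)$. So Lemma 6(b) gives
$$\sum_{\pi\text{ with highest level }h}\nu(\pi)(\operatorname{osc}_\pi a_j)^2\le100\cdot2^h\,\mathcal E(a_j).$$
Now sum (13) against $\nu$. The first term is controlled by Lemma 6(b) and (12), and the second by the last display and (11). By Lemma 6(a), this proves (10).

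It remains to remove the multipliers. Let $\mathcal K$ be the compact convex set of maps that have the prescribed boundary values and take values in the convex hull of $\Phi(V)$. It contains all the harmonic extensions above. Consider the convex functions
$$\sum_k2^k\mathcal E(\Psi_k)-C\Lambda\qquad\text{and}\qquad|\Psi_k(v)-\Psi_{k+1}(v)|^2-Cm_k(v)^2\quad(v\in V,\ k<K).$$
By (10), every convex combination of these functions with positive coefficients has a non-positive minimum on $\mathcal K$. By continuity, this holds for every convex combination. The minimax theorem then gives a single $\Psi\in\mathcal K$ at which all of them are non-positive. ∎

### 4.4 Assembling the Lift

Let $B_k=\Psi_k-\Psi_{k+1}$. Put $\rho_k=a_k/m_k$ and $\beta_k=B_k/m_k$, both taken to be zero where $m_k=0$. By Lemma 7 we have $|\beta_k|\lesssim1$, and the identities $a_k=m_k\rho_k$ and $B_k=m_k\beta_k$ hold everywhere. Define
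$$Y(v)=\sum_{k<K}B_k(v)\rho_k(v).$$
Then $\mathbb EY(v)=\sum_kB_k(v)=\Phi(v)$, and $Y(v)=0$ whenever $Z(v)=0$.

To bound the energy, fix $u,v$ and use the identity
$$\Delta(B_k\rho_k)=\beta_k(v)\,\Delta a_k+\big(\Delta B_k-\beta_k(v)\,\Delta m_k\big)\rho_k(u).$$
By (5), $\rho_k(u)\le2^{k+2}\mathbf 1_{E_k}$. Hence (7) gives
$$\|\Delta Y\|_2^2\lesssim\Big\|\sum_k|\Delta a_k|\Big\|_2^2+\sum_k2^k\big(|\Delta B_k|^2+|\Delta m_k|^2\big).$$
Multiply by $w_{uv}$ and sum over pairs. The first term contributes $\Lambda$. The terms in $B_k$ contribute $O(\Lambda)$ by Lemma 7, and the terms in $m_k$ contribute at most $2\Lambda$ by (6). By (8) we conclude that $\mathcal E(Y)\lesssim\mathcal E(Z)$, which proves Lemma 2. ∎

## 5 Problems Where Greedy Selection is Necessary

Theorem 4 covers least squares with two non-zeroes per row. We now show that three non-zeroes allow the largest possible gap. In the construction, each forest can correct only one of many slow directions, but for every error some forest corrects a direction well aligned with it. All updates in this section are exact.

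### 5.1 Zigzag Sequences

Call a positive vector $z=(z_0,\dots,z_m)$ a **zigzag** if $z_i/z_{i-1}\in\{2,1/2\}$ for all $i$.

**Lemma 8.** *For every $s\in\mathbb R^{m+1}$ there is a zigzag $z$ with $\langle s,z\rangle^2\ge|s|^2|z|^2/1300$.*

**Proof.** Assume $s\ne0$ and extend it by zero to $\mathbb Z$. Choose a residue class $I$ modulo 4 with $\sigma^2:=\sum_{i\in I}s_i^2\ge|s|^2/4$. For $i\in I$, let $h_i$ be the smallest number of the form $4^j$, $j\in\mathbb Z$, that is at least $\max_{l\in I}|s_l|4^{-|i-l|/4}$. Then
$$h_i\ge|s_i|,\qquad h_{i+4}/h_i\in\{1/4,1,4\},\qquad\sum_{i\in I}h_i^2\le16\cdot\tfrac{17}{15}\,\sigma^2.$$
For $i\in I$, set $z_{i\pm1}=h_i$ and $z_{i+2}=2\min\{h_i,h_{i+4}\}$, and choose $z_i\in\{h_i/2,2h_i\}$ freely. Every such choice restricts to a zigzag with $|z|^2\le10\sum_ih_i^2\le182\sigma^2$.

Take two opposite choices $z,z'$ such that $s_i(z_i-z_i')=\frac32h_i|s_i|$ for all $i\in I$. Then $\langle s,z-z'\rangle\ge\frac32\sigma^2$, so one of them, say $z$, has $|\langle s,z\rangle|\ge\frac34\sigma^2$. It satisfies
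$$\frac{\langle s,z\rangle^2}{|z|^2}\ge\frac{9\sigma^2}{16\cdot182}\ge\frac{|s|^2}{1300}.\qquad∎$$

### 5.2 Forest-Structured Blocks

Use $n=3m+1$ variables $x=(z,y)$, namely $z_0,\dots,z_m$ and $y_i^+,y_i^-$ for $1\le i\le m$. Let $Rx\in\mathbb R^{2m}$ have the entries
$$z_{i-1}-y_i^+-2y_i^-,\qquad z_i-2y_i^+-y_i^-,\qquad i=1,\dots,m,$$
and consider
$$f(x)=\tfrac12|Rx|^2+\tfrac\epsilon2|z|^2. \tag{14}$$
This is a least squares problem with at most three non-zeroes per row. Its dependency graph is the union of the triangles $\{z_{i-1},y_i^+,y_i^-\}$ and $\{z_i,y_i^+,y_i^-\}$, so it has maximum degree at most four.

**Theorem 9.** *Let $\mathcal B$ consist of all forest-structured blocks of problem (14). Then $\mu_G\ge1/1301$ for every $\epsilon>0$, while $\mu_R\le6/n$ for all sufficiently small $\epsilon>0$.*

By Proposition 1, greedy forests halve the error in $O(1)$ iterations, while every non-adaptive sequence of forests needs $\Omega(n)$ iterations from some starting point.

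**Proof.** The $y$-columns of $R$ form an invertible matrix. So $x\mapsto(Rx,\sqrt\epsilon z)$ is an isometry from $(\mathbb R^n,\|\cdot\|_A)$ onto Euclidean $\mathbb R^{2m}\times\mathbb R^{m+1}$. In these coordinates, let $P_b$ be the orthogonal projector onto the image of the vectors supported in $b$. If $x$ has image $e$ and gradient $g$, then $g^TQ_bg=|P_be|^2$ and $g^TA^{-1}g=|e|^2$.

*The greedy rate.* Write $e=(r,s)$. The block of all $y$ variables induces a matching, and its image is $\mathbb R^{2m}\times\{0\}$. For this block, $|P_be|^2=|r|^2$.

Next, $Rx=0$ means that
$$(z_{i-1},z_i)=y_i^+(1,2)+y_i^-(2,1)\qquad\text{for all }i. \tag{15}$$
So each zigzag $z$ extends to a null vector of $R$ that uses exactly one of $y_i^\pm$ for each $i$. Its support $b$ induces a path on $2m+1$ vertices, and $(0,z)$ lies in the range of $P_b$. By Lemma 8,
$$\max_b|P_be|^2\ge\max\{|r|^2,|s|^2/1300\}\ge|e|^2/1301.$$

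*The random rate.* Let $\Pi$ be the projector onto $\{0\}\times\mathbb R^{m+1}$. Averaging over an orthonormal basis of this subspace gives
$$\mu_R\le\max_b\operatorname{tr}(P_b\Pi)/(m+1). \tag{16}$$
On the vectors supported in $b$, the forms $|Rx|^2$ and $|z|^2$ have a positive-definite sum. We can therefore diagonalize them simultaneously, with coefficients $\alpha_j$ and $1-\alpha_j$. Then
$$\operatorname{tr}(P_b\Pi)=\sum_j\frac{\epsilon(1-\alpha_j)}{\alpha_j+\epsilon(1-\alpha_j)}\ \longrightarrow\ \dim\ker(RU_b)\qquad\text{as }\epsilon\to0. \tag{17}$$

If a null vector has $z_{i-1}=0$ and $z_i\ne0$, then (15) forces both $y_i^\pm$ to be non-zero, so its support contains a triangle. Hence a null vector supported on a forest with $z_0=0$ must vanish. This shows that $\dim\ker(RU_b)\le1$ for every forest. There are finitely many forests, so for small $\epsilon$ we get $\mu_R\le2/(m+1)\le6/n$. ∎

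### 5.3 Variable Blocks of a Given Size

**Corollary 10.** *Let $3\le\tau\le n/2$, and let $\mathcal B$ consist of all blocks of size at most $\tau$. There is a positive-definite $A$ with $\Gamma\ge\tau/16800$.*

**Proof.** Let $m=\lfloor(\tau-1)/2\rfloor$, so that $2m+1\le\tau\le2m+2$. Perturb $R$ so that every set of $2m$ columns is linearly independent. For a small perturbation the $y$-columns remain invertible. The $2m+1$ columns of each zigzag path had full row rank, so their null vector moves continuously. We can thus keep $\mu_G\ge1/1400$ for all $\epsilon$.

Take the direct sum of $q=\lfloor n/(3m+1)\rfloor\geq 1$ copies of this problem, with an identity Hessian on the remaining variables. There are at most $3m$ remaining variables, so two blocks cover them. One of the $q+1$ summands holds at least a $1/(q+1)$ fraction of the error, and so $\mu_G\ge1/(1400(q+1))$.

A block has more than $2m$ variables in at most one copy, so it supports a null space of dimension at most two. The argument of (16) and (17) gives $\mu_R\le3/(q(m+1))$ for small $\epsilon$. Therefore $\Gamma\ge(m+1)/8400\ge\tau/16800$. ∎

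By Section 2.3, this is optimal up to a factor $O(\log(en/\tau))$.

## 6 Discussion

For diagonally dominant problems, the first explanation in the introduction accounts for the worst-case advantage of greedy selection up to a constant. A large family of blocks may be very useful, but a short list drawn from it serves every right-hand side. With three non-zeroes per row, adaptivity itself can be worth a factor of order $n$.

Our comparison concerns worst-case halving times on quadratics. A greedy rule can still do much better from particular starting points, for example when the error is localized, and our results do not determine its asymptotic rate along a single run. We have not optimized $C_0$, and the value given by our proof is far too large to guide an implementation. The construction in Theorem 5 is also much more expensive than solving one linear system. It would be useful to know the best constant, and whether a comparable list can be built from a few runs of the greedy forest heuristic.

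The examples in Section 5 take $\epsilon$ small as a function of $n$, so they are badly conditioned. We do not know how the largest gap for forests depends on the condition number, or whether the logarithmic factor for blocks of size $\tau$ is needed.

## References

- N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.
- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 1992.
- E. G. Boman, D. Chen, O. Parekh and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 2005.
- J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 2015. arXiv:1410.5688.
- R. M. Gower, D. Molitor, J. Moorman and D. Needell. On adaptive sketch-and-project for solving linear systems. *SIAM Journal on Matrix Analysis and Applications*, 2021. arXiv:1909.03604.
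- R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 2015.
- M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra and its Applications*, 2012.
- T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 2006.
- A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 1999.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.
- J. Nutini, I. Laradji and M. Schmidt. Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence. *Journal of Machine Learning Research*, 2022. arXiv:1712.08859.
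- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.
- D.-Y. Xie and X. Yang. On randomized batch-sampling coordinate descent methods for solving linear least-squares problems. arXiv:2610.04685, 2026.
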